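# Uniqueness of the nonparametric maximum likelihood estimator for multiple biased and censored samples

Claude

*Autonomous unpublished manuscript*

## Abstract

For several biased samples observed without censoring, the nonparametric maximum likelihood estimator (NPMLE) exists and is unique exactly when Vardi's graph on the samples is strongly connected. The corresponding problem for censored samples arises whenever incident and prevalent cohorts are combined, and it has remained open. We determine the sampling designs to which Vardi's theorem extends. Under a polyhedral condition on the bias functions and the censoring pattern, every stationary point of the likelihood is a global maximum, a convex program computes the NPMLE, and the graph criterion holds. The condition is also necessary, provided that all samples can fail at some time before censoring begins. For right-censored and length-biased right-censored samples, it reduces to an explicit classification. Two right-censored samples always have a unique NPMLE, whatever their positive bias functions, whereas three with non-proportional continuous bias functions never have this guarantee. For individual data sets in general designs, deciding uniqueness is coNP-hard. Finally, we show that the empirical likelihood of the density ratio model can have two global maximizers, contrary to a recent claim.

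## 1 Introduction

Survival studies often combine samples that were selected in different ways. An incident cohort yields right-censored (RC) failure times, a prevalent cohort with stationary onsets yields length-biased right-censored (LBRC) failure times, and the underlying populations may themselves differ by a tilt. The NPMLE for the combined data is computed iteratively. It therefore matters whether there is only one maximizer, and whether an algorithm can stop anywhere else.

Two cases are well understood. For several uncensored samples, Vardi (1985) proved that the NPMLE exists and is unique if and only if a directed graph on the samples is strongly connected. Gill et al. (1988) expressed the likelihood equations through a convex function of the log normalizing constants, and Davidov and Iliopoulos (2009) and Xiao and Hudgens (2019) developed the graph conditions further. For a single censored sample, Vardi (1989) proved uniqueness under length bias, and Mandel (2007) proved it for a general increasing bias on a given support. Mandel also described an EM algorithm for several such samples. For interval-censored and left-truncated data, Hudgens (2005) characterized existence. The two uniqueness arguments do not combine. The first rests on concavity in the logarithms of the probability masses, which censoring destroys. The second rests on concavity in the masses of the biased distribution, which a second bias function destroys.

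McVittie and Zhang (2025) met this difficulty when they linked an RC sample and an LBRC sample through the density ratio model (DRM) of Anderson (1979). In their supplementary materials, they record as open the problem of finding conditions for uniqueness with multiple biased and possibly right-censored samples. For their own two-sample model, they assert that the maximizer is unique and that their EM algorithm converges to it.

We answer their question with a condition on the design, which we call compatibility. It contains both classical cases and allows any number of samples and any pattern of censoring. We then identify the compatible combinations of RC and LBRC samples. For the model of McVittie and Zhang with tilt $t^\theta$ and known $\theta$, uniqueness holds for all data precisely when $-1\le\theta\le0$. When $\theta$ is estimated, nine observations are enough to produce two global maximizers. All of these results concern finite samples.

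The geometry that we use is classical. Compatibility says that the bias functions lie in one closed cell of the chamber complex of a vector configuration, and the link between such cells and Minkowski sums of polytopes goes back to McMullen (1973); see also Billera et al. (1993). Likelihoods of the same algebraic form occur in team comparisons (Huang et al., 2006) and for incomplete multinomial counts, where Dong (2013) also works with factorizations into multinomial kernels.

Section 2 states the criterion, the classification and the hardness result. Section 3 treats the DRM, and Section 4 discusses extensions and limitations. The proofs are in the Supplementary Materials, which follow the references.

## 2 Methodology

Suppose that sample $s=1,\dots,K$ comes from a population with distribution $\mathrm dF_s\propto u_s\,\mathrm dF$, where the tilt $u_s$ is known and $F$ is unspecified. The *weight* of the sample is
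$$
w_s(t)=u_s(t)\quad\text{for an RC sample},\qquad w_s(t)=t\,u_s(t)\quad\text{for an LBRC sample}.
$$
Following McVittie and Zhang (2025), we let $F$ place masses $p=(p_1,\dots,p_k)$ on a grid $t_1<\dots<t_k$ made up of the failure times and the LBRC censoring times. We also include the largest observation, so that the likelihood is not identically zero. A time censored at $x$ is known to be at least $x$, as in their E-step. Functions are identified with their vectors of values on the grid.

Up to constants, a failure at $t_j$ in sample $s$ contributes $e_j\cdot p/(w_s\cdot p)$ to the likelihood, where $e_j$ is the $j$th unit vector. A time censored at $x$ contributes $(u_s1_{\ge x})\cdot p/(w_s\cdot p)$.

### 2.1 General Designs

We first allow arbitrary censoring patterns and weights with zeros, as in Turnbull (1976). A *design* on a grid of $k$ points consists of:

- nonzero weights $w_1,\dots,w_K\in[0,\infty)^k$, whose sum is positive in every coordinate;
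- finitely many nonzero vectors $f_i\in[0,\infty)^k$, called *forms*, each of which can be observed in one or more specified samples.

A form that can be observed in sample $s$ vanishes wherever $w_s$ does. The form $e_j$ can be observed in sample $s$ whenever $w_{sj}>0$.

The data are the frequencies $m_{si}\ge0$ with which sample $s$ produced form $i$. They may be real numbers, as for weighted observations. Put $n_s=\sum_i m_{si}>0$ and $c_i=\sum_s m_{si}$. The likelihood is
$$
L(p)=\frac{\prod_i(f_i\cdot p)^{c_i}}{\prod_s(w_s\cdot p)^{n_s}},\tag{1}
$$
defined for $p\ge0$ with all $w_s\cdot p>0$. Terms with $c_i=0$ are omitted from products and from sums of logarithms. Since $L$ is scale invariant, uniqueness always means uniqueness of the probability vector. A point with $L(p)>0$ is *stationary* if $\partial\log L/\partial p_j\le0$ for all $j$, with equality when $p_j>0$.

The *cone* of a set of forms is the set of their nonnegative linear combinations.

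**Definition.** A design is *compatible* if every set of forms whose cone contains $w_1+\dots+w_K$ has each of $w_1,\dots,w_K$ in its cone.

A design with one sample is trivially compatible. So is a design without censoring, because the only cone of unit vectors that contains $\sum_s w_s$ is the whole orthant.

For $w\ge0$ and $x\in\mathbb R^K$, define
$$
P(w)=\Big\{b\ge0:\sum_i b_if_i=w\Big\},\qquad 
D(x)=\max_{b\in P(\sum_s e^{x_s}w_s)}\sum_i c_i\log b_i-\sum_s n_sx_s .
$$
The *sample graph* has an arc $r\to s$ when some form observed in sample $r$ is supported within the support of $w_s$. Without censoring, this is Vardi's graph and $D$ is the convex function of Gill et al. (1988).

**Theorem 2.1.** *For a compatible design and any data, the following hold.*

*(i) Every stationary point of $L$ is a global maximizer.*

*(ii) The function $D$ is convex. Up to scale, the maximizers of $L$ are exactly the maximizers over $p\ge0$ of the concave functions $\sum_i c_i\log(f_i\cdot p)-\sum_s e^{x_s}w_s\cdot p$, where $x$ ranges over the minimizers of $D$.*

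*(iii) If every grid point is an observed failure time, the NPMLE exists and is unique if and only if the sample graph is strongly connected.*

Call a grid point an *anchor* if every weight is positive there and its unit vector is the only form that is nonzero there. With right-censoring and positive weights, a point that precedes all censoring times is an anchor.

**Theorem 2.2.** *Suppose that a design has an anchor and is not compatible. Then there are strictly positive real frequencies for which $L$ has two distinct global maximizers. There are also strictly positive integer frequencies for which $L$ has a local maximizer that is not global.*

In these data sets every possible observation occurs and the sample graph is complete, so the failure is not caused by sparse data. For designs with an anchor, the two theorems show that three properties are equivalent: compatibility, uniqueness for all positive frequencies, and the absence of non-global local maxima for all integer frequencies.

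### 2.2 Right-Censored and Length-Biased Samples

We return to RC and LBRC samples, with tilts that are positive and continuous on $(0,\infty)$. Samples of the same type with proportional tilts can be merged.

**Theorem 2.3.** *Suppose that one of the following conditions holds:*

*(a) $w_s/u_r$ is nondecreasing for every pair of samples $s,r$;*

*(b) $K=2$ and both samples are RC.*

*Then, for every data set, $L$ has exactly one stationary point, which is the unique NPMLE.*

*Conversely, suppose that no two weights are proportional and that neither (a) nor (b) holds. Then both conclusions of Theorem 2.2 hold for data on some grid of at most four points.*

Condition (a) covers any number of incident and prevalent cohorts from one population. Its sufficiency does not use the particular form of $w_s$, so it also covers the multi-sample likelihood of Mandel (2007) with positive increasing weights. Condition (b) places no restriction on the two tilts, which need not be monotone or close to each other. Adding a third RC sample with a new tilt always destroys the guarantee.

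### 2.3 Individual Data Sets

An incompatible design still has a unique NPMLE for many data sets, and one might hope to recognize them by a refined graph condition. Unless $\mathrm P=\mathrm{NP}$, no condition that can be checked in polynomial time does so in general.

**Theorem 2.4.** *Given the weights and the list of observations of $K$ RC samples, with $K$ part of the input, it is coNP-hard to decide whether the NPMLE is unique. This holds even when the weights take only the values $0$ and $1$, all censoring occurs at one time, every grid point is a failure time, and the sample graph is complete.*

## 3 Application to the Density Ratio Model

In the model of McVittie and Zhang (2025), an RC sample comes from the reference distribution, and an LBRC sample comes from a population with tilt $\exp\{\theta h(t)\}$.

### 3.1 Known Tilt

Theorem 2.3 gives the following result directly. The case of proportional weights satisfies condition (a).

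**Corollary 3.1.** *Let $h$ be continuous and let $\theta$ be fixed. The NPMLE is unique for all observation times and frequencies if and only if $\theta h(t)$ is nonincreasing and $\theta h(t)+\log t$ is nondecreasing.*

For $h(t)=\log t$, the condition is $-1\le\theta\le0$. For $h(t)=\sqrt t$, $t$ or $t^2$, it is $\theta=0$. It excludes both the value $\theta=1$ in the main simulations of McVittie and Zhang and the positive tilt estimated in their hospital application.

Three observations can already give a tie. Take one RC failure at time $5$, two LBRC times censored at $1$, and the tilt $t^\theta$ with $5^\theta=9/5$, so that $\theta\approx0.365$. Then
$$
25L(p)=\frac{p_2(5p_1+9p_2)^2}{(p_1+p_2)(p_1+9p_2)^2}
=1-\frac{p_1(p_1-3p_2)^2}{(p_1+p_2)(p_1+9p_2)^2}.
$$
The maximizers are $(0,1)$ and $(3/4,1/4)$. More generally, there can be nearly as many local maxima as observations.

**Proposition 3.2.** *Let the tilt be $t^\theta$ with $\theta>0$. Take one LBRC time censored at each of $R,R^2,\dots,R^{n-1}$ and one RC failure at $R^n$. For all large $R$, the likelihood has at least $n-1$ strict local maxima.*

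### 3.2 Unknown Tilt

When $\theta$ is estimated, uniqueness can fail even for two RC samples, although Theorem 2.3 then gives a unique maximizer at each fixed $\theta$.

**Theorem 3.3.** *Let the scalar function $h$ be continuous and strictly monotone on some interval. Let the reference sample be RC and the tilted sample be RC or LBRC. There is a data set of nine observations for which the empirical likelihood has two global maximizers in $(\theta,p)$, with different vectors $p$. There is another for which it has a local maximizer that is not global.*

Thus the finite-sample uniqueness asserted in Theorem 2.1 of McVittie and Zhang (2025) does not hold. Their proof introduces a variable for the logarithm of each survival probability and relaxes its definition to a convex inequality. That inequality bounds the variable from below, whereas a censored observation rewards increasing it. The relaxed problem is therefore unbounded and is not equivalent to the original one. Our result does not contradict their claim of consistency.

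## 4 Discussion

The proof of Theorem 2.1 gives compatibility a statistical meaning. At a stationary point, the observations can be shared among the samples, possibly in fractions, so that every sample fits its share exactly. Theorem 2.2 shows that, in a design with an anchor, global optimality of all stationary points forces this sharing to be possible.

The criterion also applies to other censoring schemes. The proof that (a) implies compatibility holds unchanged for interval-censored forms $u_r1_{[x,y]}$. Case (b) does not extend in this way. Take $u_1=1$ and $u_2=v$ on four points, with $v_1<v_2$ and $v_3<v_4$. In the basis $1_{\{1,2\}},\,v1_{\{2,3\}},\,v1_{\{3,4\}},\,e_4$, all coefficients of $v$ are positive, but the last coefficient of $1$ is negative. By Lemma S1 below, this design is incompatible.

The duality in Theorem 2.1(ii) remains valid for incompatible designs, and only the convexity of $D$ is lost. With $n=\sum_s n_s$, the first term of $D$ is nondecreasing in $x$ and grows by $n\lambda$ when $\lambda$ is added to every coordinate. Hence $D$ is Lipschitz with constant $2n$ in the maximum norm. For two samples with positive weights, the relevant values of $x_1-x_2$ lie in a bounded interval determined by $n_1/n_2$ and the range of $w_1/w_2$. A one-dimensional search then finds the maximum log-likelihood to any prescribed accuracy.

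Our results concern the likelihood on a finite grid and hold over all data sets. They do not say how often several maxima occur under a correctly specified DRM as the sample size grows. We leave that question open.

# Supplementary Materials

## A Splitting Lemma

For $w\ge0$, the set $P(w)$ is a nonempty polytope, because the forms are nonnegative, nonzero and include the unit vectors. The next lemma is standard in the theory of chamber complexes, and we include its proof for completeness.

**Lemma S1.** *A design is compatible if and only if*
$$
P\Big(\sum_s a_sw_s\Big)=\sum_s a_sP(w_s)\tag{S1}
$$
*holds for $a=(1,\dots,1)$. In that case, (S1) holds for all $a\ge0$.*

*Proof.* The inclusion $\supseteq$ always holds. If $b=\sum_s b^s$ with $b^s\in P(w_s)$, then each $b^s$ is supported within the support of $b$. Hence (S1) at $a=(1,\dots,1)$ implies compatibility.

Conversely, let $b$ be a vertex of $P(\sum_s w_s)$. The forms in its support are linearly independent. Compatibility gives vectors $b^s\in P(w_s)$ supported on these forms, and independence forces $b=\sum_s b^s$. The convex set $\sum_sP(w_s)$ thus contains every vertex, which proves (S1) at $a=(1,\dots,1)$.

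For a fixed vector $y$, the function $\sigma(w)=\max_{b\in P(w)}y\cdot b$ is concave and positively homogeneous. Therefore $\sigma(\sum_s a_sw_s)-\sum_s a_s\sigma(w_s)$ is concave and nonnegative on $a\ge0$. It vanishes at an interior point, so it vanishes identically. The two sides of (S1) have the same support function and are equal. ∎

In particular, rescaling the weights preserves compatibility. We also use the following consequence for compatible designs:

> (∗) If the cone of a set of forms contains $w_r+\varepsilon w_s$ for some $\varepsilon>0$, then it contains $w_s$.

## Proof of Theorem 2.1

*(i)* Let $p$ be stationary and put $a_s=n_s/(w_s\cdot p)$. Stationarity says that
$$
\sum_{i:c_i>0}\frac{c_i}{f_i\cdot p}\,f_i\le\sum_s a_sw_s,
$$
with equality on the support of $p$. Fill the difference with unit vectors $e_j$ for which $p_j=0$. This gives $b\in P(\sum_s a_sw_s)$ with $b_i\,f_i\cdot p=c_i$ for every $i$.

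By Lemma S1, $b=\sum_s b^s$ with $b^s\in P(a_sw_s)$. The numbers $d_{si}=b_i^s\,f_i\cdot p$ satisfy $\sum_s d_{si}=c_i$ and $\sum_i d_{si}=n_s$. For any other point $p'$, put $y_i=f_i\cdot p'/(f_i\cdot p)$ when $c_i>0$. The inequality between arithmetic and geometric means gives
$$
\frac{w_s\cdot p'}{w_s\cdot p}\ \ge\ \sum_{i:c_i>0}\frac{d_{si}}{n_s}\,y_i\ \ge\ \prod_{i:c_i>0}y_i^{d_{si}/n_s}.
$$
Raising this to the power $n_s$ and multiplying over $s$ yields $L(p')\le L(p)$. Equality requires
$$
y_i=\frac{w_s\cdot p'}{w_s\cdot p}\quad\text{whenever }d_{si}>0.\tag{S2}
$$

*(ii)* By Lemma S1,
$$
D(x)=\max_{b^s\in P(w_s)}\sum_i c_i\log\Big(\sum_s e^{x_s}b_i^s\Big)-\sum_s n_sx_s.\tag{S3}
$$
This is a maximum of convex functions, and it is finite, so $D$ is convex and continuous. Define
$$
J(x,p)=\sum_i c_i\log(f_i\cdot p)+\sum_s\big(n_sx_s-e^{x_s}w_s\cdot p\big).
$$
If $J$ is finite at $p$, then all $w_s\cdot p>0$. Maximizing over $x$ gives $\log L(p)$ plus a constant, attained only at $e^{x_s}=n_s/(w_s\cdot p)$.

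Now fix $x$, and put $w=\sum_s e^{x_s}w_s>0$. For $b\in P(w)$, the inequality $\log z\le z-1$ gives
$$
\sum_i c_i\log(f_i\cdot p)-w\cdot p\le\sum_i c_i\{\log(c_i/b_i)-1\}.
$$
The left side attains its maximum over $p\ge0$. Its first-order conditions supply, as in (i), a vector $b$ for which equality holds. Thus $\max_pJ(x,p)$ equals a constant minus $D(x)$. Maximizing $J$ in the two orders proves (ii).

*(iii) Existence.* Suppose that the graph is strongly connected. Choose $b^s\in P(w_s)$ with $b_i^s>0$ whenever $\operatorname{supp}f_i\subseteq\operatorname{supp}w_s$. This is possible by taking small coefficients and completing with unit vectors. By (S3),
$$
D(x)\ge\sum_{r,i}m_{ri}\Big(\max\{x_s:\operatorname{supp}f_i\subseteq\operatorname{supp}w_s\}-x_r\Big)-\text{constant}.
$$
Every summand is nonnegative. On a sublevel set of $D$, the difference $x_s-x_r$ is therefore bounded above for every arc $r\to s$, and so all differences are bounded. Since $D$ is invariant under adding a constant to all coordinates, it attains its minimum. By (ii), $L$ attains its maximum.

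*Uniqueness.* Let $p$ and $p'$ be maximizers. Both are positive, because every $e_j$ is observed. Let $\lambda=\max_jp_j'/p_j$, and let $T$ be the set of indices that attain this maximum. A nonzero vector $f\ge0$ satisfies $f\cdot p'=\lambda f\cdot p$ exactly when it is supported in $T$.

Let $S$ be the set of samples whose weights are supported in $T$. By (S2), when $d_{si}>0$, the form $f_i$ is supported in $T$ if and only if $s\in S$. Hence
$$
\sum_{i:\operatorname{supp}f_i\subseteq T}c_i=\sum_{s\in S}n_s .
$$
The left side is positive, so $S$ is nonempty. The observations of the samples in $S$ already account for the whole left side. No observation from another sample is therefore supported in $T$, and no arc enters $S$. Strong connectivity forces $S$ to contain every sample. Then $T$ is the whole grid and $p'=\lambda p$.

*Necessity.* If the graph is not strongly connected, some nonempty proper set $S$ has no entering arc. A form observed outside $S$ then has $b_i^s=0$ for all $s\in S$ and all $b^s\in P(w_s)$. The remaining observed forms have total frequency at most $\sum_{s\in S}n_s$. By (S3), $D(x+\lambda1_S)\le D(x)$ for $\lambda>0$. If a maximizer of $L$ exists, then $D$ has two minimizers whose difference is not constant. By the proof of (ii), they give maximizers of $L$ with different ratios $(w_s\cdot p)/(w_r\cdot p)$. ∎

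## Proof of Theorem 2.2

We add many failures at the anchor. In the limit, maximizing the likelihood becomes the problem of finding the point of a polytope that is farthest from a given point.

**Step 1: the polytope.** Put the anchor first and rescale so that $w_s=(1,v_s)$. Regard all forms other than the anchor's unit vector as vectors on the remaining coordinates. By incompatibility, some set of these forms has a cone that contains $\sum_s v_s$ but misses some $v_r$.

This cone is closed, so there is a largest $\lambda\ge0$ for which it contains $\sum_s v_s+\lambda v_r$. Normalizing this vector gives
$$
\bar v=\sum_s a_sv_s=\sum_{i\in I}b_if_i,\qquad a_s>0,\quad\sum_s a_s=1,\quad b_i>0 .
$$
The vector $v_r$ is not in the linear span of $\{f_i:i\in I\}$, since otherwise $\lambda$ could be increased.

Let $\mathbf 1$ be the vector of ones. Put $c_i=b_i\,f_i\cdot\mathbf 1$ for $i\in I$, and $c=\sum_{i\in I}c_i$. On $y\ge0$, the function
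$$
A(y)=\sum_{i\in I}c_i\log(f_i\cdot y)-\bar v\cdot y=\sum_{i\in I}\{c_i\log(f_i\cdot y)-b_i\,f_i\cdot y\}
$$
is maximized exactly on $\Pi=\{y\ge0:f_i\cdot y=f_i\cdot\mathbf 1\text{ for }i\in I\}$. This set is a polytope, because $\bar v>0$ and $\bar v\cdot y=c$ on it.

Write $Vy=(v_s\cdot y)_s$. The image $Z=V\Pi$ is a polytope in the hyperplane $E=\{z:\sum_s a_sz_s=c\}$. It has more than one point, because $\mathbf 1\in\Pi$ is positive and $v_r$ lies outside the span. We use the norm $\|z\|^2=\sum_s a_sz_s^2$.

**Step 2: the data.** Let $\zeta$ range over a compact subset of $E$, and let $N$ be large. Assign the frequency $c_i$ of each form $i\in I$ to a sample in which it can be observed. Add failures at the anchor until sample $s$ has size $a_s(N+\zeta_s)$. Their total frequency is $N$.

The likelihood vanishes unless the anchor has positive mass, so write $p=(N,y)$. Up to a constant, the log-likelihood is
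$$
\begin{aligned}
\ell(y)&=\sum_{i\in I}c_i\log(f_i\cdot y)-\sum_s a_s(N+\zeta_s)\log\Big(1+\frac{v_s\cdot y}{N}\Big)\\
&=A(y)+\frac{\|Vy-\zeta\|^2-\|\zeta\|^2}{2N}+O(N^{-2}),
\end{aligned}\tag{S4}
$$
uniformly for bounded $y$.

Now add $N^{-2}$ to every possible frequency. Each ratio $f_i\cdot p/(w_s\cdot p)$ that occurs in the likelihood is bounded above, so the added term is at most $O(N^{-2})$ everywhere. Its absolute value is $O(N^{-2}\log N)$ at the points $(1-N^{-1})y+N^{-1}\mathbf 1$ with $y\in\Pi$, and these points lie in $\Pi$. The new maximum is thus at least
$$
\max A+\frac{\max_{z\in Z}\|z-\zeta\|^2-\|\zeta\|^2+o(1)}{2N}.\tag{S5}
$$

**Step 3: the maximizers.** The function $N\log(1+z/N)$ increases with $N$. For a large fixed $N_0$ and all $N\ge N_0$, we therefore have
$$
\ell(y)\le\sum_{i\in I}c_i\log(f_i\cdot y)-\tfrac12N_0\sum_s a_s\log(1+v_s\cdot y/N_0).
$$
If $N_0\min_s a_s>2c$, the right side tends to $-\infty$ as $|y|\to\infty$. The maximizers are thus uniformly bounded.

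Comparing (S4) with (S5), every maximizer satisfies
$$
A(y)\ge\max A-o(1),\qquad \|Vy-\zeta\|^2\ge\max_{z\in Z}\|z-\zeta\|^2-o(1).
$$
Along any subsequence on which $y$ and $\zeta$ converge, $Vy$ therefore tends to a point of $Z$ that is farthest from the limit of $\zeta$. By strict convexity of the squared norm, that point is a vertex.

**Step 4: a tie.** Choose distinct vertices $z^0,z^1$ of $Z$. Each $z^j$ is the unique farthest point from some $\zeta^j\in E$: take $\zeta^j$ far out in the direction opposite to a normal that exposes $z^j$. Let $\zeta^\tau$, $0\le\tau\le1$, run along the segment between these points. Let $B$ be an open ball around $z^0$ whose closure contains no other vertex.

Fix $N$ sufficiently large. By Step 3, no maximizer has $Vy\in\partial B$, for any $\tau$. All maximizers have $Vy\in B$ at $\tau=0$, and none does at $\tau=1$.

All frequencies are now positive. On a set $\{L\ge\varepsilon\}$, every ratio $p_j/(w_s\cdot p)$ with $w_{sj}>0$ is bounded below, including those for the anchor. Such a set is therefore compact in the interior of the simplex, locally uniformly in the frequencies. It follows that the maxima $M_{\rm in}$, $M_{\rm bd}$ and $M_{\rm out}$ of $L$ over $\{Vy\in\bar B\}$, $\{Vy\in\partial B\}$ and $\{Vy\notin B\}$ are attained and depend continuously on the frequencies.

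At the largest $\tau$ for which $M_{\rm in}\ge M_{\rm out}$, we have $M_{\rm bd}<M_{\rm in}=M_{\rm out}$. This gives two global maximizers. For slightly larger $\tau$, we have $M_{\rm bd}<M_{\rm in}<M_{\rm out}$, which gives a local maximizer that is not global. These strict inequalities persist for nearby rational frequencies. Multiplying by a common denominator makes the frequencies integers. ∎

## Proof of Theorem 2.3

The weights are positive, so $L$ is continuous on the simplex and has a maximizer.

**Sufficiency of (a).** Say that a form *starts* at its first nonzero coordinate. Under (a), each ratio $f_i/w_s$ is nonincreasing from the start of $f_i$ onwards.

Let $b\in P(\sum_s a_sw_s)$ with all $a_s>0$. We split $b$ among the samples in the order in which the forms start. Suppose that the forms starting before $j$ have been split, and put
$$
r_{sj}=a_sw_{sj}-\sum_{i\text{ starts before }j}b_i^sf_{ij}.
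$$
Then $\sum_s r_{sj}=\sum_{i\text{ starts at }j}b_if_{ij}$. If all $r_{sj}\ge0$, divide each coefficient $b_i$ of a form starting at $j$ among the samples in proportion to $r_{sj}$. If all $r_{sj}$ vanish, so do these coefficients.

After this step, $\sum_i b_i^sf_{ij}=a_sw_{sj}$ for every $s$. Monotonicity of the ratios $f_i/w_s$ then gives $r_{s,j+1}\ge0$. Since $r_{s1}=a_sw_{s1}>0$, the construction succeeds, and the design is compatible.

Use this splitting in the proof of Theorem 2.1(i). By the definition of the grid, an observed form starts at every grid point, so the observed forms span $\mathbb R^k$. An observed form starting at $t_1$ has $d_{si}>0$ for every $s$. For two maximizers, (S2) therefore makes all the $y_i$ equal, and $p'$ is proportional to $p$. By Theorem 2.1(i), there is no other stationary point.

**Sufficiency of (b).** A vector $b\in P(u_1+u_2)$ gives a representation
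$$
u_1+u_2=A_1u_1+A_2u_2+\rho .
$$
Here $A_s$ is the nondecreasing sequence of cumulative coefficients of the censored forms of sample $s$, and $\rho\ge0$ collects the unit vectors. At the last grid point, $A_1$ and $A_2$ cannot both exceed $1$. Say that $A_2\le1$ there, and hence everywhere. Then $\rho\ge(1-A_1)^+u_1$, so
$$
u_1=\min(A_1,1)\,u_1+(1-A_1)^+u_1
$$
is a representation whose coefficients lie between $0$ and those of $b$. The remaining coefficients represent $u_2$, and the design is compatible.

Every grid point is a failure time, except possibly the last. A censored form starting at the last point is a multiple of $e_k$ and acts as a failure there. The graph is complete, so Theorem 2.1(i) and (iii) apply.

**Necessity.** On any grid, consider the design in which censoring can occur at every point except the first. That point is an anchor, and we denote its unit vector by $e_0$. By Theorem 2.2, it is enough to assume that all these designs with at most four points are compatible and to deduce (a) or (b).

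*Step 1.* Take $x<y$ and an earlier anchor. A weight $w$ lies in the cone of $\{e_0,\,u_r1_{\ge x},\,e_y\}$ if and only if $(w/u_r)(y)\ge(w/u_r)(x)$. By (∗), it is impossible for one ratio $w_s/u_r$ to increase strictly from $x$ to $y$ while another decreases strictly. If sample $r$ is LBRC, then $w_r/u_r=t$ is strictly increasing. In that case every $w_s/u_r$ is nondecreasing.

*Step 2.* Let $r$ be RC and $s$ be LBRC. By Step 1, $v=u_r/u_s$ is nondecreasing. Suppose that $w_s/u_r=t/v(t)$ decreases strictly from some $x$ to some $y>x$. Then $q=v(y)/v(x)>y/x>1$.

Take $z<x$ and an earlier anchor. A weight $w=gu_s$ lies in the cone of $\{e_0,\,u_s1_{\ge z},\,u_r1_{\ge x},\,e_y\}$ if and only if
$$
g(x)\ge g(z)\qquad\text{and}\qquad g(y)-g(z)\ge q\{g(x)-g(z)\}.
$$
For $g=v$, the first inequality holds and the second holds with margin $(q-1)v(z)>0$. Both therefore hold for $g(t)=v(t)+\varepsilon t$ with small $\varepsilon>0$, so $w_r+\varepsilon w_s$ is in the cone. If $z$ was chosen small enough, $g(t)=t$ violates the second inequality. This contradicts (∗).

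Steps 1 and 2 prove (a) when there is at most one RC sample.

*Step 3.* It remains to exclude two RC samples together with a third sample. Label them $1,2,3$, and put $\Delta_s=\log\{w_s(y)/w_s(x)\}$ for $x<y$. If the third sample is LBRC, Step 2 gives $\Delta_3\ge\max(\Delta_1,\Delta_2)$. So, whatever its type, if the three numbers are distinct then the middle one belongs to an RC sample $r$. As $u_r=w_r$, this contradicts Step 1. Hence two of the $\Delta_s$ coincide for every $x<y$.

Every chord of the continuous planar curve
$$
t\mapsto\big(\log(w_1/w_3)(t),\ \log(w_2/w_3)(t)\big)
$$
is therefore horizontal, vertical or of slope one. Suppose that the curve contains three noncollinear points. Every other point of the curve is then an intersection of two distinct lines among the nine that pass through these points in those directions. The curve would be finite, contradicting connectedness. It must therefore lie on one line in one of the three directions. Two weights are then proportional, contrary to assumption. ∎

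## Proof of Theorem 2.4

Deciding whether a family of three-element subsets of a finite set $U$ contains a partition of $U$ is NP-complete (Garey and Johnson, 1979, Exact Cover by 3-Sets). Take an instance with $|U|\ge6$. Put $A_1=U$, and let $A_2,\dots,A_k$ list each triple at least twice. Use enough repetitions that $k\ge|U|$ and $k$ exceeds a large absolute constant. Set
$$
M=100k^7,\qquad N=M^3,\qquad g_1=|U|+0.01,\qquad g_j=3\quad(j>1).
$$
On a grid $t_0<\dots<t_k$, form the following samples.

- For each $e\in U$, the weight is the indicator of $\{t_0\}\cup\{t_j:e\in A_j\}$. There are $N$ failures at $t_0$ and $N$ times censored at $(t_0+t_1)/2$.
- For each $j\ge1$, the weight is the indicator of $\{t_0,t_j\}$. There are $Mg_j-1$ failures at $t_0$ and one at $t_j$.

The data have polynomial size and the properties stated in the theorem. Put $x_j=p_j/p_0$ and $\ell_e(x)=\sum_{j:e\in A_j}x_j$, and let $\varphi(z)=\log\{(1+z)^2/(4z)\}\ge0$. Up to a constant, the log-likelihood is
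$$
\Lambda(x)=-N\sum_e\varphi(\ell_e(x))-M\Big\{\sum_jg_j\log(1+x_j)-|U|\log2\Big\}+\sum_j\log x_j .
$$
It tends to $-\infty$ when any $x_j$ tends to $0$ or $\infty$, so it has a maximizer. All implied constants below are absolute.

Call $\chi\in\{0,1\}^k$ a *cover* if $\ell_e(\chi)=1$ for all $e$. The vector $(1,0,\dots,0)$ is always a cover. Evaluating $\Lambda$ at $\chi+M^{-2}\mathbf 1$ and using $\varphi(z)\le(z-1)^2/(4z)$ gives, for every cover,
$$
\max\Lambda\ge-0.01M\chi_1\log2-O(k^2).\tag{S6}
$$

Let $x$ be a maximizer. Since $\log x_j\le Mg_j\log(1+x_j)$, (S6) implies that $N\sum_e\varphi(\ell_e(x))=O(kM)$. Hence $|\ell_e(x)-1|=O(k/M)$ and $x_j\le1+O(k/M)$.

Let $\chi$ be a nearest $0$–$1$ vector to $x$, and put $\delta=\sum_j|x_j-\chi_j|$. By concavity,
$$
\log(1+z)\ge z\log2+0.1\min(z,1-z),\qquad 0\le z\le1 .
$$
Together with $\sum_j|A_j|x_j=\sum_e\ell_e(x)$ and $|A_j|\ge3$, this gives
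$$
\sum_j|A_j|\log(1+x_j)\ge|U|\log2+0.3\delta-O(k^2/M).
$$
Also $\log(1+x_1)\ge\chi_1\log2-\delta$. Therefore
$$
\Lambda(x)\le-0.29M\delta-0.01M\chi_1\log2+O(k^2).\tag{S7}
$$
Comparison with (S6) for $(1,0,\dots,0)$ gives $\delta<1/4$. Each integer $\ell_e(\chi)$ is then within $1/2$ of $1$, so $\chi$ is a cover. Comparison with (S6) for this same $\chi$ gives $\delta=O(k^2/M)$.

Suppose that the triples contain a partition of $U$. Then (S6) and (S7) force $\chi_1=0$, so $\chi$ selects exactly one copy of some triple. Exchanging the coordinate of this copy with that of another copy preserves $\Lambda$ and produces a different maximizer.

Suppose instead that there is no such partition. Then all maximizers lie in a convex set of positive vectors within $O(k^2/M)$ of $(1,0,\dots,0)$ in the $\ell_1$ norm. Fix $e\in U$. Since $\varphi''(1)=1/2$, the second derivative of $\Lambda$ in a direction $y$ is, on this set, at most
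$$
-\frac N4\,\ell_e(y)^2+2kM|y|^2-\frac{\gamma M^2}{k^4}\sum_{j>1}y_j^2
$$
for an absolute constant $\gamma>0$. As $e\in A_1$, we have $|y|^2\le2\ell_e(y)^2+(2k+1)\sum_{j>1}y_j^2$. Our choices of $M$ and $N$ therefore make the second derivative negative for $y\ne0$. The maximizer is unique.

Thus the NPMLE is unique if and only if the instance has no exact cover by triples. ∎

## Proof of Proposition 3.2

Reparameterize by the probability vector $q_j\propto R^{(1+\theta)j}p_j$. Then
$$
L\propto\frac{q_n}{\sum_jR^{-(1+\theta)j}q_j}\ \prod_{l=1}^{n-1}\ \sum_{j\ge l}R^{-j}q_j .
$$
Fix $2\le i\le n$, and consider the face $q_1=\dots=q_{i-1}=0$. After subtracting a constant, $\log L$ on this face converges as $R\to\infty$ to
$$
(i-1)\log q_i+\sum_{j>i}\log q_j .
$$
The convergence holds with two derivatives on compact subsets of the relative interior. The limit has a nondegenerate interior maximum, so for large $R$ the restriction of $L$ has a strict local maximum nearby. For $i=n$, the face is a single point.

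At that point, moving mass from $t_i$ to $t_j$ with $j<i$ changes $\log L$ at the rate
$$
-\{1+o(1)\}\,R^{(1+\theta)(i-j)}/q_i+O(R^{i-j}),
$$
which is negative for large $R$. The point is therefore a strict local maximum on the whole simplex. The $n-1$ points obtained in this way have different supports. ∎

## Proof of Theorem 3.3

Fix an interval $[t_1,t_4]$ on which $h$ is continuous and strictly monotone, and take $t_1<t_2<t_3<t_4$. The reference sample has three failures at $t_1$ and two times censored between $t_2$ and $t_3$. The tilted sample has one failure at each $t_j$. Put $g(t)=1$ if that sample is RC and $g(t)=t$ if it is LBRC. Up to a constant factor,
$$
L=p_1^3(p_3+p_4)^2\,q_1q_2q_3q_4,\qquad q_j\propto g(t_j)e^{\eta h_j}p_j,
$$
where $p$ and $q$ are probability vectors and
$$
\eta=\theta\{h(t_3)-h(t_1)\},\qquad h_j=\frac{h(t_j)-h(t_1)}{h(t_3)-h(t_1)}.
$$
Write $(h_1,\dots,h_4)=(0,\sigma,1,H)$. The position of $t_2$ is a continuous function of $\sigma\in(0,1)$, and the formulas extend continuously to $\sigma\in[0,1]$. Let $t_3\downarrow t_1$. Then $H\to\infty$, and $g(t_j)/g(t_1)\to1$ for $j\le3$.

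**The limiting problem.** If $L$ is bounded away from zero, then so are $p_1$, $p_3+p_4$ and all the $q_j$. The identity
$$
\frac{p_j}{p_1}=\frac{q_j}{q_1}\,\frac{g(t_1)}{g(t_j)}\,e^{-\eta h_j}
$$
then gives $-C/H\le\eta\le C$ for a constant $C$. In particular, the positive superlevel sets of $L$ are compact, uniformly in $\sigma$, and maximizers exist. The maximum is bounded away from zero, as one sees by taking $\eta=0$ and $p$ uniform. Every limit point of maximizers, along a sequence on which $\sigma$ converges, therefore satisfies
$$
\eta\ge0,\qquad\eta p_4=0,\qquad\frac{p_2}{p_1}=\frac{q_2}{q_1}e^{-\eta\sigma},\qquad\frac{p_3}{p_1}=\frac{q_3}{q_1}e^{-\eta}.\tag{S8}
$$

Conversely, every point that satisfies (S8) and has $L>0$ is a limit of feasible points with the same $q$. If $\eta>0$, keep $\eta$ fixed. If $\eta=0$ and $p_4>0$, use $\xi/H$ in place of $\eta$, with the constant $\xi$ chosen to give the required ratio $p_4/p_1$. If $\eta=p_4=0$, use $H^{-1/2}$. It follows that limit points of maximizers maximize $L$ subject to (S8).

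**Its maximizers.** Suppose that $\eta=0$ or $\sigma=0$. Then $p_1/p_2=q_1/q_2$. With $\pi=p_1+p_2$ and $\lambda=p_1/\pi$,
$$
L=\lambda^4(1-\lambda)\cdot\pi^3(1-\pi)^2\cdot(q_1+q_2)^2q_3q_4\ \le\ \frac{256}{3125}\,\kappa,
\qquad\kappa=\frac1{64}\Big(\frac35\Big)^3\Big(\frac25\Big)^2 .
$$
Equality requires $\lambda=4/5$, $\pi=3/5$ and $q_3=q_4=1/4$. Then (S8) gives $p_3=0.3e^{-\eta}$ and $p_4\ge1/10$, which forces $\eta=0$ and $p_4=1/10$. This point is feasible for every $\sigma$.

Since $p_4>0$ implies $\eta=0$, every maximizer of the limiting problem has $p_4\in\{0,1/10\}$. At $\sigma=0$, it has $p_4=1/10$. At $\sigma=1$, the point
$$
p=\Big(\frac35,\frac1{10},\frac3{10},0\Big),\qquad q=\Big(\frac14,\frac18,\frac38,\frac14\Big),\qquad\eta=\log3
$$
satisfies (S8) and has $L=\frac{27}{256}\kappa>\frac{256}{3125}\kappa$. So every maximizer at $\sigma=1$ has $p_4=0$.

**Conclusion.** Fix $t_3$ sufficiently close to $t_1$. Then no maximizer has $p_4=1/20$, for any $\sigma\in[0,1]$. All maximizers have $p_4>1/20$ at $\sigma=0$, and all have $p_4<1/20$ at $\sigma=1$.

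The maxima of $L$ over $\{p_4\ge1/20\}$, $\{p_4=1/20\}$ and $\{p_4\le1/20\}$ are continuous in $\sigma$. Take the largest $\sigma$ at which the first is at least the third. This value lies in $(0,1)$, and there the first and third are equal and exceed the second. This gives two global maximizers with different values of $p_4$. For slightly larger $\sigma$, the first maximum lies strictly between the other two, which gives a local maximizer that is not global. ∎
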